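# Prediction balls in metric spaces under arbitrary sampling of the predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lugosi and Matabuena showed that the oracle prediction ball of a metric-space response can be estimated consistently from i.i.d. data with Euclidean predictors. This paper removes both restrictions. The predictors may form any process, possibly adaptive, in any separable metric space. We attach to the process a coefficient $\Lambda\in[0,1]$. Given a consistent center, a single algorithm has long-run error at most a constant times $\Lambda\sqrt{\log(e/\Lambda)}$ on every process. On any non-adaptive process, no method has worst-case error of smaller order than $\Lambda$, and a method that does not know the process cannot avoid the logarithmic factor. In particular, $\Lambda=0$ is the exact condition for universal consistency, and the nearest-neighbor method can fail under it. The algorithm also has finite-sample coverage, and for i.i.d. data it is consistent in the original sense under weaker hypotheses.

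## 1 Introduction

### 1.1 Motivation and goal

When the response of a regression model is a probability distribution or a graph, a natural prediction region is a ball around the conditional Fréchet mean. Lugosi and Matabuena (2024) estimate the center with an arbitrary regression method, and the radius with a conformal or $k$-nearest-neighbor (kNN) quantile. Their main results, Theorems 3 and 5, state that the symmetric difference between the estimated ball and an oracle ball has probability tending to zero. These results have three limitations:

1. **Sampling.** The observations are i.i.d. This excludes repeated measurements, changing populations, and designs that react to earlier outcomes.
2. **Predictor space.** The kNN theorem concerns $\mathbb R^p$. In general metric spaces, kNN rules can be inconsistent (Cérou and Guyader, 2006).
3. **Coverage.** The kNN ball has no finite-sample guarantee.

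Our goal is to remove all three, and to determine how accurately the oracle ball can be estimated when nothing is assumed about the sequence of predictors.

### 1.2 Notation and problem definition

Let $\mathcal X$ and $(\mathcal Y,d_2)$ be separable metric spaces, and let $(P_x)_{x\in\mathcal X}$ be a probability kernel from $\mathcal X$ to $\mathcal Y$. The center $m(x)$ is the Fréchet mean of $P_x$ for a possibly different metric $d_1$. We assume that it is a well-defined measurable function. Write $\mathcal B(y,v)=\{z:d_2(y,z)\le v\}$, which is empty for $v<0$ and equals $\mathcal Y$ for $v=\infty$.

Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. The oracle region is $C^\alpha(x)=\mathcal B(m(x),r(x))$, where
$$G(v,x)=P_x(\mathcal B(m(x),v)),\qquad r(x)=\min\{v:G(v,x)\ge\tau\}.$$

In round $t$, a procedure sees $X_t$, outputs a region $\widetilde C_t$, and then sees $Y_t$. Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_t$ contains $X_t$, all earlier observations, and the random seed of the procedure. Our model is
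$$\mathbb P(Y_t\in\cdot\mid\mathcal F_t)=P_{X_t}.\tag{1}$$
The sequence $(X_t)$ is called the *design*. It may depend on earlier responses and regions, and $X_t$ may include lagged responses. A design is *exogenous* if it is drawn in advance, independently of the seed, so that it can be included in $\mathcal F_1$.

**Definition 1.** The error in round $t$ and the long-run error are
$$\varepsilon_t=\mathbb P\big(Y_t\in\widetilde C_t\,\triangle\, C^\alpha(X_t)\mid\mathcal F_t\big),\qquad \bar\varepsilon=\limsup_{n\to\infty}\frac1n\sum_{t\le n}\varepsilon_t.$$

Thus $\varepsilon_t$ is the error of Lugosi and Matabuena, evaluated at the next predictor.

**Definition 2.** Let $N_n(A)=\#\{t\le n:X_t\in A\}$. For a countable Borel partition $\mathcal P$ of $\mathcal X$, set
$$\lambda(\mathcal P)=\limsup_{n\to\infty}\frac1n\sum_{A\in\mathcal P}\sqrt{N_n(A)}.$$
The *design coefficient* is $\Lambda=\sup_{\mathcal P}\mathbb E\lambda(\mathcal P)\in[0,1]$.

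If $v_n$ cells have been visited by time $n$, the sum lies between $v_n$ and $\sqrt{nv_n}$. Hence $\Lambda=0$ exactly when $v_n=o(n)$ almost surely for every partition. This is Condition 2 of Hanneke (2021).

**Example 1.** Suppose that, for all Borel sets $T_i\downarrow\emptyset$,
$$\lim_{i\to\infty}\limsup_{n\to\infty}N_n(T_i)/n=0\quad\text{a.s.}\tag{2}$$
By the ergodic theorem, this holds for every stationary design. By the martingale strong law, it also holds when the conditional laws of $X_t$ given the past are bounded by a fixed finite measure. Let $T_i$ be the complement of the first $i$ cells of $\mathcal P$. Then $\sum_A\sqrt{N_n(A)}\le\sqrt{in}+N_n(T_i)$, so (2) implies $\Lambda=0$.

**Example 2.** Fix distinct points $z_1,z_2,\dots$, and measure $z_i$ in $M_i$ consecutive rounds. If $M_i\equiv M$, then $\Lambda=M^{-1/2}$. If $M_i\to\infty$, however slowly, then $\Lambda=0$ although (2) fails.

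Throughout, $\psi(\lambda)=\lambda\sqrt{\log(e/\lambda)}$ and $\psi(0)=0$. This function is increasing and concave on $[0,1]$.

### 1.3 Contributions

1. **A bound for every design.** With a consistent center, Algorithm 1 satisfies $\mathbb E\bar\varepsilon\le300\,\psi(\Lambda)$ (Theorem 2). The only condition on the kernel is that $G(\cdot,x)$ is continuous at $r(x)$. The theorem also accounts for an inconsistent center.

2. **Lower bounds.** On every exogenous design, every procedure has worst-case error at least a constant times $\Lambda$. For every procedure there are designs, with arbitrarily small $\Lambda>0$, that force an error of order $\psi(\Lambda)$ (Theorem 4). The kNN ball can be inconsistent when $\Lambda=0$ (Proposition 5).

3. **The i.i.d. case.** The same algorithm satisfies the conclusion of Theorems 3 and 5 of Lugosi and Matabuena (2024), without Euclidean predictors, uniqueness of the quantile, or moment conditions on the residuals (Theorem 3).

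4. **Finite-sample coverage.** The algorithm misses at most $\alpha n$ of the first $n$ responses on every data sequence. Under exchangeability, it has coverage at least $1-\alpha$ in each round (Proposition 1).

### 1.4 Literature overview

#### 1.4.1 Uncertainty quantification

Conformal prediction gives marginal coverage under exchangeability (Vovk, Gammerman and Shafer, 2005). For scalar i.i.d. responses, Vovk (2017) constructs universally consistent conformal predictive distributions, and Györfi and Walk (2019) analyze kNN intervals. For metric-space responses, Zhou and Müller (2024) and Qiu, Yao and Yu (2026) obtain asymptotic conditional coverage with regions that need not be balls. They assume i.i.d. Euclidean predictors and smooth conditional laws.

Lugosi and Matabuena (2025) extend their framework to stationary ergodic series by aggregating nearest-neighbor experts, following Biau and Patra (2011). We need no stationarity, but we require the law of the response to depend on the past only through $X_t$.

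Long-run coverage on arbitrary sequences goes back to Gibbs and Candès (2021). Outputting the whole space to respect a quota of misses is a known device, and Liu (2026) and Gui, Barber and Ma (2026) study the cost of such quotas. Cheng, Liang and Barber (2026) study marginal coverage for sequentially retrained models, and obtain approximately the nominal level under a stability condition.

#### 1.4.2 Learning under general sampling

Hanneke (2021) asked for rules that are consistent under every design for which some rule is. Blanchard (2022) found one for noiseless responses, and Blanchard and Jaillet (2023) treated noisy responses, in totally bounded spaces among others. In both cases the condition on the design is the one we write as $\Lambda=0$.

The closest work in method is that of Blanchard, Hanneke and Jaillet (2023). They show that this condition amounts to (2) once repeated predictors are no longer counted. Their rule balances pooling across predictors against treating a predictor on its own. Our Lemma 3 is a quantitative form of their observation, and our experts make the same trade-off.

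These results concern vanishing regret, and give no error bound when $\Lambda>0$. Even when $\Lambda=0$ they do not cover our setting: the radii are unbounded, and regret for the quantile loss does not control $\varepsilon_t$ without uniform regularity of $G$.

Our aggregation step combines the update of Cesa-Bianchi, Mansour and Stoltz (2007), defensive forecasting (Vovk, Takemura and Shafer, 2005), and the comparison by signs used in Scheffé estimates (Devroye and Lugosi, 2001). The logarithm in the lower bound arises as it does in sparse estimation (Donoho, Johnstone, Hoch and Stern, 1992).

## 2 Mathematical models

### 2.1 A sequential algorithm

The algorithm pauses in a vanishing fraction of the rounds. The other rounds are called *active*. In an active round $t$, the center estimate $\widetilde m_t$ is obtained by applying any measurable regression algorithm to the list of earlier active observations. That algorithm need not be symmetric. The residual of the round is $\widetilde R_t=d_2(Y_t,\widetilde m_t(X_t))$.

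The radius is a weighted median of the proposals of *experts* $(q,u)$, where $q\ge0$ and $u\in\{1,2,\dots\}\cup\{\infty\}$. Expert $(q,\infty)$ always proposes $q$. For finite $u$, the expert proposes $q$ unless earlier residuals at the same predictor contradict it.

More precisely, suppose that the current predictor has occurred in $N$ earlier active rounds. Let $H(v)$ count those rounds whose residual is at most $v$. Put
$$\kappa_u(N)=e^{-u}N+2\sqrt{uN},$$
$$L=\inf\{v\in\mathbb R:H(v)\ge\tau N-3\kappa_u(N)\},\qquad U=\inf\{v\in\mathbb R:H(v)>\tau N+3\kappa_u(N)\}.$$
The expert proposes $q$ if $L\le q<U$, that is, if $|H(q)-\tau N|\le3\kappa_u(N)$. Otherwise it proposes $(L+U)/2$. In the second case at most one endpoint is infinite, so the proposal is well defined in $[-\infty,\infty]$.

Fix a countable base $O_1,O_2,\dots$ of $\mathcal X$. For $k\ge1$, let $\ell=\lfloor\log_4k\rfloor$ and let $\Pi_k$ be the partition generated by $O_1,\dots,O_\ell$. Define
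$$Q_k=\{i2^{-\ell}:i=0,\dots,\ell2^\ell\},\qquad \mathcal E_k=Q_k\times(\{1,\dots,\ell\}\cup\{\infty\}),$$
$$\eta_k=\tfrac12k^{-1/4},\qquad b_k=\Big\lfloor\frac{\alpha k}{1+16/\sqrt k}\Big\rfloor.$$
Note that $|\Pi_k|\le\sqrt k$ and $|\mathcal E_k|\le k^{3/2}$.

**Algorithm 1 (prediction balls for an arbitrary design).**

1. Independently for each $j\ge0$, draw $D_j$ uniformly from $\{0,\dots,W_j-1\}$, where $W_j=\lceil2^{3j/4}\rceil$. Choose a uniformly random set of $D_j$ rounds in $[2^j,2^{j+1})$ as pauses. In a pause, output $\mathcal Y$ and discard the observation.
2. Divide the active rounds into consecutive blocks, block $k$ having $k$ rounds. At the start of block $k$, give each cell of $\Pi_k$ its own weights $w_f=1$, $f\in\mathcal E_k$.
3. In an active round $t$ of block $k$, compute the proposals $a_f$ and take the weights of the cell containing $X_t$. Let $\rho_t$ be the smallest proposal such that $\{f:a_f\le\rho_t\}$ carries at least half of the weight.
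4. Set $\widetilde r_t=\rho_t$ if fewer than $b_k$ responses have been missed so far in this block, and $\widetilde r_t=\infty$ otherwise. Output $\widetilde C_t=\mathcal B(\widetilde m_t(X_t),\widetilde r_t)$.
5. Set $\sigma_f=1$ if $a_f<\rho_t$ and $\sigma_f=-1$ if $a_f>\rho_t$. Give the experts with $a_f=\rho_t$ the common value of $\sigma_f$ for which $\sum_fw_f\sigma_f=0$. After observing $Y_t$, update the weights of this cell by
$$w_f\leftarrow w_f\big[1+\eta_k\sigma_f\big(\mathbb I\{\widetilde R_t\le\rho_t\}-\tau\big)\big].$$

The common value in step 5 lies in $[-1,1]$ because $\rho_t$ is a weighted median. The following guarantees do not use the model (1).

**Proposition 1.** *For any center estimator and every $n$, Algorithm 1 has the following properties.*

*(i) On every data sequence, $\#\{t\le n:Y_t\notin\widetilde C_t\}\le\alpha n$.*

*(ii) If $(X_t,Y_t)_{t\le n}$ is exchangeable and independent of the seed, then $\mathbb P(Y_n\in\widetilde C_n)\ge1-\alpha$.*

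*Proof.* See Appendix A.1. ∎

**Remark 1.** The pauses randomize the algorithm's internal clock. This turns a bound on the number of misses in a window into a bound on the probability of a miss in a prescribed round.

### 2.2 Statistical consistency theory

Let $\omega(\delta,x)=P_x\{y:|d_2(y,m(x))-r(x)|\le\delta\}$ be the mass of a shell around the oracle radius.

**Assumption 1.** Almost surely, $\omega(0,X_t)=0$ for all $t$. Equivalently, $G(\cdot,X_t)$ is continuous at $r(X_t)$.

Under this assumption $G(r(X_t),X_t)=\tau$, so the conditional coverage in round $t$ differs from $1-\alpha$ by at most $\varepsilon_t$. We measure the error of the center by
$$\Delta_t=d_2(\widetilde m_t(X_t),m(X_t)),\qquad\beta=\limsup_{n\to\infty}\frac1n\sum_{t\le n,\ t\text{ active}}\omega(3\Delta_t,X_t),$$
and call the center *consistent* if $\beta=0$ almost surely.

**Theorem 2.** *Under (1) and Assumption 1, for every design there is a countable Borel partition $\mathcal P$ such that Algorithm 1 satisfies*
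$$\bar\varepsilon\le300\,\psi(\lambda(\mathcal P))+96\sqrt\beta\quad\text{a.s.}$$
*Consequently,*
$$\mathbb E\bar\varepsilon\le300\,\psi(\Lambda)+96\,\mathbb E\sqrt\beta.$$
*In particular, $\bar\varepsilon=0$ almost surely whenever $\Lambda=0$ and the center is consistent.*

*Proof.* See Appendices A.2 and A.3. ∎

**Example 3.** Suppose that the averages of $\min(\Delta_t,1)$ tend to zero almost surely. If the functions $G(\cdot,x)$ have a common Lipschitz constant $L_0$, then $\omega(3\Delta_t,X_t)\le\min(6L_0\Delta_t,1)$, so the center is consistent. For designs satisfying (2), Assumption 1 suffices. Indeed, for $\eta>0$ the sets $T_i=\{x:\omega(0,x)=0,\ \omega(3/i,x)>\eta\}$ decrease to $\emptyset$, and
$$\omega(3\Delta_t,X_t)\le\eta+\mathbb I\{\Delta_t>1/i\}+\mathbb I\{X_t\in T_i\}.$$

For i.i.d. data, averaging over time is unnecessary.

**Theorem 3.** *Let the pairs $(X_t,Y_t)$ be i.i.d. and independent of the seed, and let Assumption 1 hold. Suppose that $d_2(\widetilde m(X),m(X))\to0$ in probability as the training sample grows, where $X$ is an independent predictor. Then Algorithm 1 satisfies $\mathbb E\varepsilon_n\to0$. Hence its integrated error, the conditional expectation of $\varepsilon_{n+1}$ given the seed and the first $n$ pairs, tends to zero in probability.*

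*Proof.* See Appendix A.4. ∎

### 2.3 Lower bounds

The lower bounds already hold for a known center and a regular scalar response. Let $\mathcal K$ be the class of kernels into $\mathcal Y=[-1,1]$ for which each $P_x$ has an even density with values in $[1/4,3/4]$. For these kernels $m\equiv0$, Assumption 1 holds, and the choice $\widetilde m_t\equiv0$ gives $\beta=0$. Put $\alpha_0=\min(\alpha,1-\alpha)/2$.

**Theorem 4.** *Consider any procedure, possibly randomized, with arbitrary measurable regions.*

*(i) For every exogenous design, even one whose law is known to the procedure,*
$$\sup_{\mathcal K}\mathbb E\bar\varepsilon\ge\frac{\alpha_0}{32}\Lambda.$$

*(ii) Let $\mathcal X=[0,1]$. For every integer $M\ge256$, there is an exogenous design with $\Lambda=1/M$ on which*
$$\sup_{\mathcal K}\mathbb E\bar\varepsilon\ge\frac{\alpha_0}{16}\psi(\Lambda).$$
*On the same design, another procedure has $\sup_{\mathcal K}\mathbb E\bar\varepsilon\le C\Lambda$, where $C$ is an absolute constant.*

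*Proof.* See Appendix A.5. ∎

**Remark 2.** By (ii), the function $\psi$ in Theorem 2 has the optimal order for fixed $\alpha$. Moreover, no single procedure is within a constant factor of the best procedure on every design.

The next result shows that a change of algorithm was needed.

**Proposition 5.** *Let $\mathcal X=[0,1]$ and $k_n\to\infty$. In round $n$, use the true center and the empirical $\tau$-quantile of the residuals of the $k_n$ nearest earlier predictors, with ties broken by index. There are a deterministic design with $\Lambda=0$ and a kernel in $\mathcal K$ for which $\mathbb E\bar\varepsilon\ge\alpha_0/4$.*

*Proof.* See Appendix A.6. ∎

### 2.4 Estimating the center

The assumption on the center can be removed when $\mathcal Y$ is a bounded closed convex subset of a separable Hilbert space. This includes distributions on a compact interval with the $2$-Wasserstein metric, through their quantile functions. It also includes graph Laplacians with bounded weights and the Frobenius metric.

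**Corollary 6.** *Let $\mathcal Y$ be such a set, with more than one point, and let $d_1=d_2$ be the norm distance. Consider the kernels for which $G(\cdot,x)$ is Lipschitz uniformly in $x$.*

*(i) There is one center estimator with which Algorithm 1 has $\bar\varepsilon=0$ almost surely, for all these kernels and all designs with $\Lambda=0$.*

*(ii) On an exogenous design with $\Lambda>0$, no procedure has $\bar\varepsilon=0$ almost surely for all these kernels.*

*Proof.* See Appendix A.7. ∎

## 3 Discussion

Within the model (1), one coefficient of the design determines whether the oracle ball can be learned. It also determines the attainable long-run error, up to a logarithmic factor that is the price of not knowing the design.

The error bounds are asymptotic, and we have not optimized the constants or tuned the algorithm for moderate samples. The algorithm sometimes outputs the whole space. Under Assumption 1 each such round has $\varepsilon_t=\alpha$, so their long-run frequency is at most $\bar\varepsilon/\alpha$. We do not know whether $\sqrt\beta$ can be replaced by $\beta$, or whether knowing the law of the design always permits an error of order $\Lambda$.

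## Appendix A. Theory

There are $O(n^{3/4})$ pauses up to time $n$. Long-run averages of bounded quantities are therefore the same over all rounds and over active rounds. The active times are $\mathcal F_1$-measurable, so the active observations also satisfy (1). We index them by $s=1,2,\dots$.

We repeatedly use the martingale strong law: a sum of $n$ uniformly bounded martingale differences is $o(n)$ almost surely.

### A.1 Proof of Proposition 1

Consider $W\ge(n/4)^{3/4}$ consecutive active rounds among the first $n$ active rounds. Let $k$ be the block containing active round $n$. Then $n\ge k(k-1)/2+1\ge k^2/4$, so $W\ge k^{3/2}/8$. The blocks that meet the window have total length at most
$$W+2k\le W(1+16/\sqrt k).\tag{3}$$
Each block $i\le k$ contains at most $b_i\le\alpha i/(1+16/\sqrt k)$ misses. Thus the window contains at most $\alpha W$ misses. Taking $W=n$ proves (i), and also (ii) for $n=1$.

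For $n\ge2$, choose $j$ with $2^{j+1}\le n<2^{j+2}$, so that $W_j\ge(n/4)^{3/4}$. Condition on the pauses outside $[2^j,2^{j+1})$. This determines whether round $n$ is a pause, in which case there is no miss. Otherwise its active index is a constant minus $D_j$, and is uniform on a window of $W_j$ consecutive integers in $[1,n]$.

Let $p_s$ be the probability of a miss in round $s$ when the algorithm is run without pauses. By exchangeability, given any set of pauses under which round $n$ has active index $s$, the probability of a miss in round $n$ is $p_s$. By the first paragraph, the average of $p_s$ over the window is at most $\alpha$. ∎

### A.2 Auxiliary results

In this subsection (1) and Assumption 1 hold. Put
$$R_s=d_2(Y_s,m(X_s)),\qquad I_s=\mathbb I\{R_s\le r(X_s)\},\qquad e_s(v)=\big|\mathbb I\{\widetilde R_s\le v\}-I_s\big|.$$
We say that the radius $v$ *errs* if $e_s(v)=1$. We have
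$$|\widetilde R_s-R_s|\le\Delta_s,\qquad\mathbb E(I_s\mid\mathcal F_s)=\tau,\qquad\varepsilon_s=\mathbb E(e_s(\widetilde r_s)\mid\mathcal F_s).$$

A *step function* is a function $g:\mathcal X\to Q_k$ that is constant on the cells of $\Pi_k$, for some $k$ and hence for all larger $k$. Let $a_s^{g,u}$ be the proposal of expert $(g(X_s),u)$ in round $s$.

**Lemma 1.** *Fix a step function $g$ and $u\in\{1,2,\dots\}\cup\{\infty\}$. For all large $k$,*
$$\sum_{s\in\text{block }k}e_s(\widetilde r_s)\le4\sum_{s\in\text{block }k}e_s(a_s^{g,u})+Z_k,$$
*where $Z_k/k\to0$ almost surely and in $L^1$.*

*Proof.* All sums are over block $k$. For large $k$, the pair $(g(x),u)$ is a fixed member of $\mathcal E_k$ on each cell of $\Pi_k$. Let $\sigma_s$ be its sign in step 5, which is $\mathcal F_s$-measurable, and let $J_s=\mathbb I\{\widetilde R_s\le\rho_s\}$.

The update preserves the total weight of a cell, so no weight exceeds $|\mathcal E_k|$. Take logarithms, use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and sum over cells. This gives
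$$\sum\sigma_s(J_s-\tau)\le\frac{|\Pi_k|\log|\mathcal E_k|}{\eta_k}+\eta_kk\le k^{3/4}(3\log k+1).$$

Next,
$$e_s(\rho_s)\le\sigma_s(J_s-I_s)+2e_s(a_s^{g,u}).$$
If the expert errs, the right side is at least $1$. If neither radius errs, both sides vanish. If only $\rho_s$ errs, then $\widetilde R_s$ separates the two radii and $\sigma_s=J_s-I_s=\pm1$. Summing, we obtain
$$\sum e_s(\rho_s)\le2\sum e_s(a_s^{g,u})+k^{3/4}(3\log k+1)+\Big|\sum\sigma_s(I_s-\tau)\Big|.$$

Step 4 changes the coverage indicator in exactly $\big(\sum(1-J_s)-b_k\big)_+$ rounds. Since $\sum(1-J_s)\le\sum e_s(\rho_s)+\sum(1-I_s)$, it follows that
$$\sum e_s(\widetilde r_s)\le2\sum e_s(\rho_s)+\Big|\sum(I_s-\tau)\Big|+\alpha k-b_k.$$
Finally, $\alpha k-b_k\le16\sqrt k+1$. By the Azuma–Hoeffding inequality, each of the two martingale sums exceeds $k^{3/4}$ in absolute value with probability at most $2e^{-\sqrt k/2}$. The Borel–Cantelli lemma and bounded convergence complete the proof. ∎

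For a Borel set $B$, let
$$S_n(B)=\sum_{x\in B}\sqrt{N_n(\{x\})},\qquad\lambda^*(B)=\limsup_{n\to\infty}S_n(B)/n.$$

**Lemma 2.** *Let $u$ be finite and $\gamma=e^{-u}$. Let $g$ be a step function and $B$ a Borel set such that $\omega(2|g(x)-r(x)|,x)\le\gamma$ for all $x\notin B$. Then, almost surely,*
$$\limsup_{n\to\infty}\frac1n\sum_{s\le n}e_s(a_s^{g,u})\le18\gamma+\frac{2\beta}{\gamma}+51\sqrt u\,\lambda^*(B).$$

*Proof.* All counts in this proof refer to the first $n$ active rounds. This convention cannot increase $\lambda^*(B)$.

**Step 1: uniform variables.** Take i.i.d. uniform variables $\zeta_s$, independent of everything else, and add $\zeta_1,\dots,\zeta_{s-1}$ to $\mathcal F_s$. Set
$$V_s=(1-\zeta_s)\,G(R_s-,X_s)+\zeta_s\,G(R_s,X_s).$$
This is the distributional transform (Rüschendorf, 2009). Given $\mathcal F_s$, the variable $V_s$ is uniform on $[0,1]$, and almost surely $R_s=\min\{v:G(v,X_s)\ge V_s\}$. Thus, at a fixed predictor, $R_s$ is a nondecreasing function of $V_s$, and $I_s=\mathbb I\{V_s\le\tau\}$.

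Place $V_s$ in position $(i,N)$ of an array if round $s$ is the $N$th visit to the $i$th distinct predictor. Fill the unused positions with further independent uniforms. The entries of this array are i.i.d. uniform. To see this, take a product of bounded functions of finitely many distinct entries, and at each time replace the factors not yet revealed by their integrals. The position filled in round $s$ is $\mathcal F_s$-measurable and is never reused, so we obtain a bounded martingale. Passing to the limit shows that the expectation of the product is the product of the integrals.

Let $F_{i,N}(v)$ count the entries that are at most $v$ among the first $N$ entries of row $i$. Let $K_i$ be the largest $N\ge1$ for which
$$\sup_{v\in[0,1]}|F_{i,N}(v)-Nv|\le\kappa_u(N)\tag{4}$$
fails, with $K_i=0$ if there is none. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), (4) fails with probability at most $2e^{-2\kappa_u(N)^2/N}\le2\gamma^8e^{-2\gamma^2N}$. Since $\sum_NNe^{-cN}\le c^{-2}$, we get $\mathbb EK_i\le\gamma^4/2\le\gamma$. The $K_i$ are i.i.d., so $\sum_{i\le n}K_i\le\gamma n+o(n)$ almost surely.

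**Step 2: regular rounds.** Call round $s$ *corrupted* if $|R_s-r(X_s)|\le3\Delta_s$. By the martingale strong law, there are at most $\beta n+o(n)$ corrupted rounds. In every other round,
$$\frac23<\frac{\widetilde R_s-r(X_s)}{R_s-r(X_s)}<\frac43.\tag{5}$$

Consider a round at the $i$th distinct predictor, with $N$ earlier visits. Call it *regular* if the following three conditions hold:

- it is not corrupted;
- at most $\gamma N$ of the earlier visits are corrupted;
- $N=0$ or $N>K_i$.

A predictor with $c$ corrupted visits has at most $c/\gamma$ visits that violate the second condition. The number of irregular rounds is therefore at most
$$(\gamma+2\beta/\gamma)n+o(n).\tag{6}$$

In a regular round at $x$, write $r=r(x)$, $q=g(x)$ and $\kappa=\kappa_u(N)\ge\gamma N$. By (4) and (5),
$$|H(r)-\tau N|\le\kappa+\gamma N\le2\kappa,\qquad\text{and hence}\qquad L\le r<U.\tag{7}$$
We now count the errors in regular rounds.

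**Case 1: $x\notin B$.** Suppose that $q$ errs in an uncorrupted visit $s$. Then $\widetilde R_s$ lies between $q$ and $r$, so $|R_s-r|\le2|q-r|$ by (5), and $|V_s-\tau|\le\gamma$. In uncorrupted visits we therefore have
$$\mathbb I\{V_s<\tau-\gamma\}\le\mathbb I\{\widetilde R_s\le q\}\le\mathbb I\{V_s\le\tau+\gamma\}.$$
In a regular round this gives $|H(q)-\tau N|\le\kappa+2\gamma N\le3\kappa$. So the expert proposes $q$, and it can err only if $|V_s-\tau|\le\gamma$. This case contributes at most $2\gamma n+o(n)$ errors.

**Case 2: $x\in B$ and $L\le q<U$.** Consider the last regular round of this kind at $x$. By (7), $|H(q)-H(r)|\le5\kappa$ in that round. The left side counts the earlier visits whose residual separates $q$ and $r$. By (5), these include all earlier uncorrupted visits in which $q$ errs. Thus $x$ contributes at most $5\kappa_u(N_n(\{x\}))+1$ errors. Summing over the visited points of $B$ gives at most $5\gamma n+11\sqrt u\,S_n(B)$.

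**Case 3: $x\in B$ and $q\notin[L,U)$.** Here $N\ge1$ and the proposal is $(L+U)/2$. We claim that an error in round $s$ implies
$$|V_s-\tau|\le5\kappa/N.\tag{8}$$

First suppose that $R_s>r$ and $\widetilde R_s\le(L+U)/2$. By (7) and (5),
$$U-r\ge2(\widetilde R_s-r)>\tfrac43(R_s-r).$$
Every earlier uncorrupted visit $s'$ with $V_{s'}\le V_s$ has $R_{s'}\le R_s$, and so $\widetilde R_{s'}<U$ by (5). At most $\tau N+3\kappa$ earlier residuals are smaller than $U$. By (4), $NV_s-2\kappa\le\tau N+3\kappa$. Since $V_s>\tau$, this gives (8).

Now suppose that $R_s<r$ and $\widetilde R_s>(L+U)/2$. In the same way, $r-L>\frac43(r-R_s)$. Every earlier uncorrupted visit $s'$ with $V_{s'}>V_s$ has $R_{s'}\ge R_s$, and so $\widetilde R_{s'}>L$. At most $\alpha N+3\kappa$ earlier residuals exceed $L$. Hence $N(1-V_s)-2\kappa\le\alpha N+3\kappa$. Since $V_s\le\tau$, this again gives (8). Both counting bounds remain valid when the endpoint is infinite.

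Given $\mathcal F_s$, the event (8) has probability at most $10\gamma+20\sqrt{u/N}$. Sum this bound over all visits to $B$ with $N\ge1$ and apply the martingale strong law. This case contributes at most $10\gamma n+40\sqrt u\,S_n(B)+o(n)$ errors.

Adding (6) and the three cases proves the lemma. ∎

Define the probability measure $\mu=\sum_{t\ge1}2^{-t}\,\mathbb P(X_t\in\cdot)$.

**Lemma 3.** *Let $B_1\supset B_2\supset\cdots$ be Borel sets with $\mu(B_j)\to0$. There is a countable Borel partition $\mathcal P$ such that $\lim_j\lambda^*(B_j)\le\lambda(\mathcal P)$ almost surely.*

*Proof.* Write $\lambda_\infty$ for the decreasing limit. Starting from $j_1=1$, choose deterministic integers $n_i$, $k_i$ and $j_{i+1}>j_i$, in this order, so that each of the following events has probability at least $1-2^{-i}$:

- $S_n(B_{j_i})\ge n(\lambda_\infty-1/i)$ for some $n\in[i,n_i]$;
- distinct values among $X_1,\dots,X_{n_i}$ lie in distinct cells of $\Pi_{k_i}$;
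- none of $X_1,\dots,X_{n_i}$ lies in $B_{j_{i+1}}$.

These choices are possible because $\lambda^*(B_{j_i})\ge\lambda_\infty$, the base separates points, and $\mathbb P(X_t\in B_j)\le2^t\mu(B_j)$.

Let $\mathcal P$ consist of the sets $A\cap(B_{j_i}\setminus B_{j_{i+1}})$, for $i\ge1$ and $A\in\Pi_{k_i}$, together with the rest of $\mathcal X$. Almost surely, all three events hold for all large $i$. In that case, the distinct points of $B_{j_i}$ visited by time $n_i$ lie in distinct cells of $\mathcal P$. Thus $\sum_{A\in\mathcal P}\sqrt{N_n(A)}\ge n(\lambda_\infty-1/i)$ for some $n\ge i$. Let $i\to\infty$. ∎

### A.3 Proof of Theorem 2

The unions of cells of the partitions $\Pi_k$ form an algebra that generates the Borel sets. Hence $r$ is a limit in $\mu$-measure of step functions. By Assumption 1, $\omega(\delta,x)\downarrow0$ as $\delta\downarrow0$ for $\mu$-almost every $x$. We can therefore choose step functions $g_j$ such that
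$$A_j=\{x:\omega(2|g_j(x)-r(x)|,x)>1/j\}$$
has $\mu(A_j)\le2^{-j}$. Let $\mathcal P$ be the partition given by Lemma 3 for $B_j=\bigcup_{i\ge j}A_i$, and write $\lambda=\lambda(\mathcal P)$.

Fix a finite $u$ and take $j\ge e^u$. Sum the bound of Lemma 1 for $(g_j,u)$ over blocks; the last incomplete block has $O(\sqrt n)$ rounds. By the martingale strong law, we may replace $e_s(\widetilde r_s)$ by $\varepsilon_s$. Apply Lemma 2 with $B=B_j$, and let $j\to\infty$. Almost surely, for all $u\ge1$ simultaneously,
$$\bar\varepsilon\le4\big(18e^{-u}+2\beta e^u+51\sqrt u\,\lambda\big).$$

Put $y=\max(\lambda,\sqrt\beta)\le1$. If $y=0$, let $u\to\infty$. Otherwise take $u=\lfloor\log(e/y)\rfloor$, so that $y/e\le e^{-u}\le y$ and $\sqrt u\,\lambda\le\psi(\lambda)$. Then
$$\bar\varepsilon\le4\big(24y+51\psi(\lambda)\big)\le300\,\psi(\lambda)+96\sqrt\beta,$$
because $y\le\psi(\lambda)+\sqrt\beta$. The bound in expectation follows from Jensen's inequality. ∎

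### A.4 Proof of Theorem 3

First run the algorithm without pauses, and let $g$ be a step function. If $g(X_s)$ errs, then $|R_s-r(X_s)|\le\Delta_s+|g(X_s)-r(X_s)|$. For $\delta>0$ it follows that
$$\mathbb Ee_s(g(X_s))\le\mathbb E\omega(2\delta,X)+\mathbb P(\Delta_s>\delta)+\mathbb P(|g(X)-r(X)|>\delta).$$
The middle term tends to zero as $s\to\infty$. The other two can be made arbitrarily small by choosing first $\delta$ and then $g$. By Lemma 1 with $u=\infty$, the average of $\mathbb E\varepsilon_s$ over block $k$ tends to zero.

Now restore the pauses. Round $n$ is a pause with probability $O(n^{-1/4})$. Otherwise, condition as in Appendix A.1. The expected error is then the average of the numbers $\mathbb E\varepsilon_s$ above over a window of length $W_j$, located at indices $s\ge n-O(n^{3/4})$. By (3), this window is covered by blocks of total length at most $17W_j$. Their indices tend to infinity with $n$, so the average tends to zero, uniformly in the conditioning. ∎

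### A.5 Proof of Theorem 4

For $|\theta|\le1/2$, let $P^\theta$ be the symmetric law on $[-1,1]$ under which $|Y|$ has density
$$1+\theta\ \text{ on }[0,\alpha_0],\qquad1\ \text{ on }(\alpha_0,1-\alpha_0),\qquad1-\theta\ \text{ on }[1-\alpha_0,1].$$
Kernels built from these laws belong to $\mathcal K$. The oracle region of $P^\theta$ is $C_\theta=[-r_\theta,r_\theta]$, where $r_\theta=\tau-\alpha_0\theta$. Since $P^\theta\ge P^0/2$, every Borel set $C$ satisfies, for $h>0$,
$$P^\theta(C\triangle C_\theta)+P^{\theta+h}(C\triangle C_{\theta+h})\ge\tfrac12P^0(C_\theta\triangle C_{\theta+h})=\frac{\alpha_0h}{2}.\tag{9}$$
Moreover,
$$\chi^2(P^{\theta+h},P^\theta)\le4\alpha_0h^2\le h^2.\tag{10}$$

**Part (i).** Fix $\mathcal P$. Draw independent parameters $\theta_A$, uniform on $[-1/2,1/2]$, and use $P^{\theta_A}$ on the cell $A$. Condition on the design, and consider the $N$th visit to $A$.

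Let $\varrho(\theta)$ be the expected error in that round given $\theta_A=\theta$. Only the $N-1$ earlier responses in $A$ depend on $\theta$. For $h=1/(2\sqrt N)$, (10) and Pinsker's inequality bound the total variation distance between their laws under $\theta$ and $\theta+h$ by $\sqrt{Nh^2/2}<1/2$. By (9), $\varrho(\theta)+\varrho(\theta+h)\ge\alpha_0h/4$. Therefore
$$\int_{-1/2}^{1/2}\varrho(\theta)\,d\theta\ge\frac12\int_{-1/2}^{1/2-h}\big(\varrho(\theta)+\varrho(\theta+h)\big)\,d\theta\ge\frac{\alpha_0}{32\sqrt N}.$$

Given the design, the expected total error up to time $n$ is thus at least $(\alpha_0/32)\sum_A\sqrt{N_n(A)}$. The reverse Fatou lemma, applied conditionally on the design, gives $\mathbb E\bar\varepsilon\ge(\alpha_0/32)\,\mathbb E\lambda(\mathcal P)$ on average over the parameters. The supremum over kernels is at least this average. Now take the supremum over $\mathcal P$.

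**Part (ii).** Put $\delta=M^{-1/2}$ and $h=\frac12\sqrt{(\log M)/M}$. Let $z_i$ be i.i.d. uniform on $[0,1]$, and let $\xi_i$ be independent Bernoulli$(\delta)$ marks. The $i$th run of $M$ consecutive rounds has predictor $z_i$ and responses with law $P^{h\xi_i}$.

Consider a round that follows $N<M$ responses in its run. The earlier data carry information about the current mark only through these responses. Let $\mathcal L$ be their likelihood ratio for $P^h$ against $P^0$. By (10), $\mathbb E_h\mathcal L\le(1+h^2)^N\le M^{1/4}$. Markov's inequality gives
$$\mathbb P_h(\delta\mathcal L>1-\delta)\le2M^{-1/4}\le\tfrac12.$$
By (9), the expected error in this round is at least
$$\frac{\alpha_0h}{2}\,\mathbb E_0\min(1-\delta,\delta\mathcal L)\ge\frac{\alpha_0h\delta}{4}=\frac{\alpha_0\sqrt{\log M}}{8M}\ge\frac{\alpha_0}{16}\psi(1/M).$$
By the reverse Fatou lemma, $\mathbb E\bar\varepsilon$ satisfies the same bound.

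Now condition on the marks and on the marked predictors, whose set we call $S$. We can fix a realization for which the bound still holds, the marked predictors are distinct, and the marks have limiting frequency $\delta$. The unmarked predictors remain i.i.d. uniform, and almost surely avoid the countable set $S$. We have obtained an exogenous design and a fixed kernel, equal to $P^h$ on $S$ and to $P^0$ elsewhere.

To compute $\Lambda$, use the subadditivity of the square root. For any partition, the unmarked runs contribute $o(n)$ to $\sum_A\sqrt{N_n(A)}$, by Example 1. Each marked run contributes at most $\sqrt M$. Hence $\Lambda\le\delta/\sqrt M=1/M$, and the partition into the singletons of $S$ and the complement of $S$ gives equality.

Finally, consider a procedure that knows $S$. On the rounds outside $S$, it runs Algorithm 1 with center $0$. By Theorem 2, these rounds contribute no long-run error, for any kernel in $\mathcal K$. On $S$, it uses the empirical $\tau$-quantile of the earlier residuals in the same run. By the Dvoretzky–Kiefer–Wolfowitz inequality, the expected error after $N\ge1$ visits is $O(N^{-1/2})$, so the expected total over a marked run is $O(\sqrt M)$. These totals are independent and bounded. The strong law gives $\bar\varepsilon=O(\delta/\sqrt M)=O(\Lambda)$. ∎

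### A.6 Proof of Proposition 5

Use the design of Example 2 with $M_i=\lceil(\inf_{n\ge i}k_n)^{1/2}\rceil$. Then $\Lambda=0$, and the run containing round $n$ has length $o(k_n)$. Give $z_i$ the law $P^{\theta_i}$, where the $\theta_i$ are independent and uniform on $\{-1/2,1/2\}$.

In round $n$, let $\theta$ be the current parameter and $\bar\theta$ the average parameter of the $k_n$ neighbors. The family $P^\theta$ is affine in $\theta$. The average distribution function of the neighbors' residuals is therefore that of $|Y|$ under $P^{\bar\theta}$, which has slope at least $1/2$ on $[0,1]$. By Hoeffding's inequality, the kNN radius $\widehat r_n$ satisfies $\mathbb E|\widehat r_n-r_{\bar\theta}|\to0$.

The variable $\bar\theta$ differs by $o(1)$ from a variable independent of $\theta$, so $\mathbb E|\bar\theta-\theta|\ge1/2-o(1)$. Hence
$$\mathbb E\varepsilon_n\ge\tfrac12\mathbb E|\widehat r_n-r_\theta|\ge\alpha_0/4-o(1).$$
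Apply the reverse Fatou lemma and fix a suitable realization of the parameters. ∎

### A.7 Proof of Corollary 6

The set $\mathcal Y$ contains a segment, so (ii) follows from Theorem 4(i) after rescaling.

For (i), assume without loss of generality that $\mathcal Y$ has diameter at most $1$. Here $m(x)$ is the mean of $P_x$. Consider the countably many pairs $(g,M)$, where $M\ge1$ is an integer and $g$ is constant on the cells of some $\Pi_k$, with values in a fixed countable dense subset of $\mathcal Y$. At a predictor $x$ with earlier active responses $y_1,\dots,y_N$, the pair forecasts
$$\frac{Mg(x)+y_1+\dots+y_N}{M+N}.$$

Give the pairs positive prior probabilities $\pi_{g,M}$. Let $\widetilde m_s$ be the weighted average of their forecasts, with weights proportional to $\pi_{g,M}\exp(-\frac12\times\text{past squared loss})$. The function $a\mapsto e^{-\|a-y\|^2/2}$ is concave on $\mathcal Y$ for each $y\in\mathcal Y$. So in round $s$ the total weight is multiplied by at most $e^{-\|\widetilde m_s(X_s)-Y_s\|^2/2}$. It follows that the cumulative squared loss of $\widetilde m$ exceeds that of $(g,M)$ by at most $2\log(1/\pi_{g,M})$. This is the usual argument for exp-concave losses (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

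At a fixed predictor $x$, let
$$\Phi_N=\min_a\Big\{M\|a-g(x)\|^2+\sum_{i\le N}\|a-y_i\|^2\Big\}.$$
The increment $\Phi_N-\Phi_{N-1}$ equals $1-1/(M+N)$ times the loss of $(g,M)$ at the $N$th visit. Its total loss over $N$ visits is therefore at most
$$\Phi_N+\frac NM\le\sum_{i\le N}\|m(x)-y_i\|^2+M\|g(x)-m(x)\|^2+\frac NM.$$

Choose $g_j$ with $\mu\{\|g_j-m\|>1/j\}\le2^{-j}$, and let $B_j=\bigcup_{i\ge j}\{\|g_i-m\|>1/i\}$. The excess squared loss of $\widetilde m_s$ over $m$ has conditional mean $\Delta_s^2$. Sum the last display over the visited predictors and apply the martingale strong law. Almost surely, for all $j$ and $M$,
$$\limsup_{n\to\infty}\frac1n\sum_{s\le n}\Delta_s^2\le M\big(j^{-2}+\lambda^*(B_j)\big)+\frac1M.$$
If $\Lambda=0$, Lemma 3 gives $\lambda^*(B_j)\to0$ almost surely. Let $j\to\infty$ and then $M\to\infty$. The averages of $\Delta_s^2$, and hence of $\Delta_s$, tend to zero. By Example 3 the center is consistent, and Theorem 2 gives $\bar\varepsilon=0$ almost surely. ∎
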